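\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\yb}{\overline{y}}

\title{Isotonic recursive partitioning keeps its groups sorted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic Recursive Partitioning (IRP) computes the isotonic regression on a partial order by repeatedly cutting a group of observations in two. Luss, Rosset and Shahar proved that every intermediate model is isotonic, so that the algorithm can be regularized by stopping early. We give a one-paragraph proof of this theorem. Write the groups in a list, always replacing a group by its lower part followed by its upper part. The means of two neighbors in the list cannot be out of order, because moving one of the two across the cut that separated them would improve that cut. The proof needs no lemmas and no facts about the optimal solution, and it allows ties, repeated covariates and any order of splitting. Convergence and the no-regret property follow as corollaries.
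\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we observe $(x_1,y_1),\ldots,(x_n,y_n)$, where the responses $y_i$ are real and the covariates $x_i$ lie in a partially ordered space $(\mathcal X,\preceq)$, typically $\mathbb R^d$ ordered coordinate by coordinate. Let $\mathcal G$ be the class of isotonic functions, those $f$ for which $x\preceq x'$ implies $f(x)\le f(x')$. Isotonic regression [\citet{BB}] is the problem
\begin{equation}\label{eq:iso}
\min_{f\in\mathcal G}\ \sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2 .
\end{equation}
It can be solved by recursively splitting the data along optimal cuts [\citet{MM}, \citet{SWW}], but its solution tends to overfit when $d$ is large. \citet{LRS}, who named the procedure Isotonic Recursive Partitioning (IRP), therefore proposed to stop after $k$ splits and fit each group by its mean. Their main result, Theorem~4 of that paper, is that the resulting model $M_k$ belongs to $\mathcal G$ for every $k$. This is not obvious: a split moves the fitted values inside one group while ignoring all constraints that tie that group to the others.

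Two routes to the theorem are known. The original proof is an induction on $k$. It supposes that a split creates violations, selects the violating group that was separated last, enlarges this group and the newly created one to a majorant and a minorant, and derives a cycle of four strict inequalities. \citet{LR} adapt the proof to differentiable convex losses, and \citet{PR} extend the algorithm to nondifferentiable ones.

The second route, the cleanest we know of, passes through the solution of~\eqref{eq:iso}. One shows that each level set of an isotonic regression is fitted by its own mean. One deduces that the isotonic regressions on the two sides of an optimal cut lie on opposite sides of the group mean, and then that they glue to the isotonic regression on the group. Applied recursively, these facts trap the intermediate fits between values of the final solution. The separation and gluing theorems are due to \citet{SWW}. We follow the account of \citet{WJ}, who generalize them to obtain an algorithm with isotonic iterates for convex losses whose minimizers need not be unique. The decomposition algorithm for submodular functions [\citet{F}] has a similar analysis, resting on the chain of minimizers of a parametric problem; see \citet[Section~5]{NK}.

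Our proof dispenses with all of these intermediate results. We arrange the current groups in a list and prove the stronger statement that the \emph{whole list} is sorted by mean, including groups between which there is no constraint. Sortedness need only be checked for neighbors, and for neighbors it is immediate from the optimality of a single cut. The ingredients are familiar. Ordered partitions are standard in this area [e.g., \citet{MM}, \citet{KB}]. So is the comparison of an optimal cut with a perturbed one, which is used by \citet{LRS} and \citet{JMZ}, and which the second route applies to the extreme level sets of the solutions on the two sides. What we add is the choice of perturbation: the two current groups that flank the cut in the list. We have not seen this argument elsewhere, although we have not been able to compare it with the original convergence proofs in the inventory literature [\citet{MM}, \citet{JMM}].

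Section~\ref{sec:irp} describes the algorithm and proves the theorem. Section~\ref{sec:disc} discusses other loss functions. The Appendix, which the proof of the theorem does not use, derives the known convergence and no-regret properties from it.

\subsection{Definitions}

Let $V=\{1,\ldots,n\}$ and write $i\preceq j$ when $x_i\preceq x_j$; the $x_i$ need not be distinct. A \emph{group} is a nonempty set $G\subseteq V$, and $\yb_G$ is the mean of its responses. A \emph{cut} of $G$ is a pair $(A,B)$ of disjoint sets with union $G$ such that no $i\in B$ and $j\in A$ satisfy $i\preceq j$. We then call $B$ an \emph{upper set} of $G$. The cuts $(G,\emptyset)$ and $(\emptyset,G)$ are allowed and are called \emph{trivial}.

The \emph{model} of a partition into groups is the vector $f$ with $f_i=\yb_G$ for each group $G$ and each $i\in G$. A vector $f$ is \emph{isotonic} if $i\preceq j$ implies $f_i\le f_j$. These are exactly the vectors of fitted values of functions in $\mathcal G$: extend $f$ by $x\mapsto\max\{f_i:x_i\preceq x\}$, using the value $\min_i f_i$ when this set is empty.

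\section{IRP and the isotonicity of its path}\label{sec:irp}

Section~\ref{sec:alg} states the algorithm, adding only a convention for the order in which the groups are written down. Section~\ref{sec:prop} shows that this is also the order of their means.

\subsection{The partitioning algorithm}\label{sec:alg}

The \emph{value} of a cut $(A,B)$ of $G$ is
\begin{equation}\label{eq:value}
\sum_{i\in B}(y_i-\yb_G)-\sum_{i\in A}(y_i-\yb_G),
\end{equation}
and a cut is \emph{optimal} if no cut of $G$ has a larger value. Trivial cuts have value zero. A \emph{run} of IRP starts from the list whose only entry is $V$ and repeats the following step.
\begin{quote}
Choose a group $G$ in the list and a nontrivial optimal cut $(A,B)$ of $G$. Replace $G$, in its place in the list, by $A$ followed by $B$.
\end{quote}
We write $M_k$ for the model of the list after $k$ steps. Algorithm~1 of \citet{LRS} performs one such run. It maximizes~\eqref{eq:value} by linear programming, leaves a group alone once the maximizer returned is trivial, and gives priority to the cut of largest value. We assume nothing about how groups are chosen or how ties are broken.

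By construction, the list respects the partial order:
\begin{equation}\label{eq:order}
\text{if $i\preceq j$, the group of $i$ does not come after the group of $j$.}
\end{equation}
Indeed, a cut $(A,B)$ that separates $i$ from $j$ must have $i\in A$ and $j\in B$, and from then on all pieces of $A$ precede all pieces of $B$.

\subsection{Properties of the path}\label{sec:prop}

The following statement contains Theorem~4 of \citet{LRS}.

\begin{theorem}\label{thm:main}
After any number $k$ of steps of any run, the group means are nondecreasing along the list, and $M_k$ is isotonic.
\end{theorem}

\begin{proof}
Let $C$ immediately precede $D$ in the list. These two sets were separated at some step, by an optimal cut $(A,B)$ of a group $G\supseteq C\cup D$. Since splits are made in place, the pieces of $G$ now form a stretch of the list of the form
\[
\underbrace{\ \ldots,\ C\ }_{A}\ \Big|\ \underbrace{\ D,\ \ldots\ }_{B}.
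\]
By~\eqref{eq:order}, moving the bar one place to the left or to the right gives another, possibly trivial, cut of $G$, namely $(A\setminus C,\,B\cup C)$ or $(A\cup D,\,B\setminus D)$. These moves change the value~\eqref{eq:value} by $2|C|(\yb_C-\yb_G)$ and $2|D|(\yb_G-\yb_D)$, respectively. Neither change is positive, because $(A,B)$ is optimal. Hence
\begin{equation}\label{eq:sandwich}
\yb_C\le\yb_G\le\yb_D .
\end{equation}
The means are therefore nondecreasing along the list, and by~\eqref{eq:order} the model is isotonic.
\end{proof}

Because the solution of~\eqref{eq:iso} played no part in this proof, we can use the theorem to show that IRP finds it. Call a group a \emph{block} if none of its cuts has positive value. A partition into blocks whose model is isotonic is an \emph{isotonic block class}. A run is \emph{complete} when all its groups are blocks, as they are when the algorithm of \citet{LRS} halts. The next result is their Corollary~3.

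\begin{corollary}\label{cor:conv}
Every run can be continued to a complete one, with at most $n-1$ steps in all. A complete run ends with an isotonic block class, and the model of any isotonic block class is the unique vector of fitted values that solves~\eqref{eq:iso}.
\end{corollary}

We also recover the no-regret property, that an optimal cut does not break a block of the solution (their Theorem~2, with the qualification about ties in their Remark~6).

\begin{corollary}\label{cor:regret}
Let $\mathcal S$ be an isotonic block class of $V$, let the group $W$ be a union of blocks of $\mathcal S$, and let $(A,B)$ be an optimal cut of $W$. If a block $K\in\mathcal S$ meets both $A$ and $B$, then $K\cap A$ and $K\cap B$ are themselves blocks, both with mean $\yb_K=\yb_W$. Thus dividing each such $K$ gives an isotonic block class that has the same model and none of whose blocks is broken by the cut.
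\end{corollary}

Both proofs are in the Appendix.

\section{Discussion and extensions}\label{sec:disc}

Squared error enters the proof of Theorem~\ref{thm:main} only when the sign of a change in value is translated into a comparison of fits. Suppose instead that observation $i$ has a differentiable convex loss $\ell_i:\mathbb R\to\mathbb R$, and that for each group $G$ the sum $L_G=\sum_{i\in G}\ell_i$ has a unique minimizer $w_G$. The generalized algorithm of \citet{LR} fits $w_G$ to $G$ and chooses a cut maximizing $L_A'(w_G)-L_B'(w_G)$, where $L_\emptyset=0$. The same two moves of the bar now give
\[
L_C'(w_G)\ge 0\ge L_D'(w_G),
\]
and so $w_C\le w_G\le w_D$ by convexity and uniqueness. Every model on the generalized path is therefore isotonic as well. This covers least squares with positive weights, and the losses $\ell_i(t)=|t-y_i|^p$ for $1<p<\infty$.

The uniqueness assumption cannot simply be dropped. \citet{WJ} give an example with Huber's loss in which a poor choice among minimizers destroys isotonicity. Their modified algorithm handles both nonunique minimizers and nondifferentiable losses, and we do not reprove those results here.

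\appendix
\section*{Appendix}

The residuals of a group $K$ about its mean sum to zero, so a cut $(K\setminus U,U)$ has value $2\sum_{i\in U}(y_i-\yb_K)$. Hence $K$ is a block if and only if
\begin{equation}\label{eq:block}
\sum_{i\in U}(y_i-\yb_K)\le 0\qquad\text{for every upper set $U$ of $K$.}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
A group that is not a block has an optimal cut of positive value, which is nontrivial, so an incomplete run can be continued. Each step adds one group, so there are at most $n-1$ steps. By Theorem~\ref{thm:main}, a complete run ends with an isotonic block class.

The rest is the classical optimality criterion [see \citet[Chapter~1]{RWD}], whose proof we include. Let $f$ be the model of an isotonic block class and let $z$ be any isotonic vector. If $z$ takes the values $t_0<\cdots<t_r$ on a block $K$, then on $K$
\[
z=t_0+\sum_{s=1}^r(t_s-t_{s-1})\mathbf 1_{U_s},\qquad U_s=\{i\in K:z_i\ge t_s\},
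\]
and each $U_s$ is an upper set of $K$. By~\eqref{eq:block},
\[
\sum_{i\in K}(y_i-f_i)z_i\le 0=\sum_{i\in K}(y_i-f_i)f_i .
\]
Summing over the blocks gives $\langle y-f,f-z\rangle\ge0$, and therefore
\[
\|y-z\|^2\ge\|y-f\|^2+\|f-z\|^2 .
\]
As $f$ is isotonic, it is the unique minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
We may assume that the cut is nontrivial. Let $f$ be the model of $\mathcal S$. Take a complete run on the observations in $W$ whose first cut is $(A,B)$. Its final groups form an isotonic block class of $W$, and so do the blocks of $\mathcal S$ inside $W$. By Corollary~\ref{cor:conv} applied to $W$, the final model of this run is the restriction of $f$ to $W$. Theorem~\ref{thm:main} and inequality~\eqref{eq:sandwich}, for the two final groups that flank the first cut, give $f\le\yb_W$ on $A$ and $f\ge\yb_W$ on $B$. So $\yb_K=\yb_W$ for every $K\in\mathcal S$ that meets both sides.

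Since $B$ is a union of final groups,
\[
0=\sum_{i\in B}(y_i-f_i)=\sum_{K\in\mathcal S}\ \sum_{i\in K\cap B}(y_i-\yb_K).
\]
Each inner sum is at most zero by~\eqref{eq:block}, so each is zero. If $K$ meets both sides, it follows that $K\cap B$ and $K\cap A$ have mean $\yb_K$. An upper set of $K\cap B$ is an upper set of $K$, so $K\cap B$ satisfies~\eqref{eq:block}. If $U$ is an upper set of $K\cap A$, then $U\cup(K\cap B)$ is an upper set of $K$ with the same sum of residuals as $U$, so $K\cap A$ satisfies~\eqref{eq:block} too.
\end{proof}

\begin{remark}
The tied case in Corollary~\ref{cor:regret} does occur. For the chain $1\preceq2\preceq3\preceq4$ with $y=(-1,0,0,1)$, the sets $\{1\},\{2,3\},\{4\}$ form an isotonic block class, and the cut $(\{1,2\},\{3,4\})$ is optimal. Theorem~\ref{thm:main} needs no such qualification.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barlow and Brunk(1972)]{BB}
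Barlow, R. E. and Brunk, H. D. (1972). The isotonic regression problem and its dual. \emph{J. Amer. Statist. Assoc.} \textbf{67} 140--147.

\bibitem[Fujishige(1980)]{F}
Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} \textbf{5} 186--196.

\bibitem[Jackson, Maxwell and Muckstadt(1988)]{JMM}
Jackson, P. L., Maxwell, W. L. and Muckstadt, J. A. (1988). Determining optimal reorder intervals in capacitated production-distribution systems. \emph{Management Sci.} \textbf{34} 938--958.

\bibitem[Jordan, M\"uhlemann and Ziegel(2019)]{JMZ}
Jordan, A. I., M\"uhlemann, A. and Ziegel, J. F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

\bibitem[Luss and Rosset(2014)]{LR}
Luss, R. and Rosset, S. (2014). Generalized isotonic regression. \emph{J. Comput. Graph. Statist.} \textbf{23}. arXiv:1104.1779.

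\bibitem[Luss, Rosset and Shahar(2012)]{LRS}
Luss, R., Rosset, S. and Shahar, M. (2012). Efficient regularized isotonic regression with application to gene--gene interaction search. \emph{Ann. Appl. Stat.} \textbf{6} 253--283. arXiv:1102.5496.

\bibitem[Maxwell and Muckstadt(1985)]{MM}
Maxwell, W. L. and Muckstadt, J. A. (1985). Establishing consistent and realistic reorder intervals in production-distribution systems. \emph{Oper. Res.} \textbf{33} 1316--1341.

\bibitem[Nagano and Kawahara(2013)]{NK}
Nagano, K. and Kawahara, Y. (2013). Structured convex optimization under submodular constraints. arXiv:1309.6850.

\bibitem[Painsky and Rosset(2016)]{PR}
Painsky, A. and Rosset, S. (2016). Isotonic modeling with non-differentiable loss functions with application to lasso regularization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{38} 308--321.

\bibitem[Robertson, Wright and Dykstra(1988)]{RWD}
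Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley, Chichester.

\bibitem[Sesh Kumar and Bach(2015)]{KB}
Sesh Kumar, K. S. and Bach, F. (2015). Active-set methods for submodular minimization problems. arXiv:1506.02852.

\bibitem[Spouge, Wan and Wilbur(2003)]{SWW}
Spouge, J., Wan, H. and Wilbur, W. J. (2003). Least squares isotonic regression in two dimensions. \emph{J. Optim. Theory Appl.} \textbf{117} 585--605.

\bibitem[Won and Jung(2024)]{WJ}
Won, J.-H. and Jung, J. (2024). On the correctness of the generalized isotonic recursive partitioning algorithm. arXiv:2401.04847.

\end{thebibliography}

\end{document}
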